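\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent \textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\dlim}{\xrightarrow{\cal L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\by}{{\bf y}}

\begin{document}

\title{Confidence distributions and priors at a unit root: one level can be matched, two cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether some prior turns Bayesian credible bounds into confidence bounds in a Gaussian autoregression of general order, when the parameter space consists of the stationarity region and the unit root. For any one level, the answer is yes. We construct data free priors under which the ordinary posterior quantile for the sum of the coefficients has asymptotically exact coverage, uniformly up to and including the unit root. These priors have a spike of order $n^{-1/2}$ at the unit root and an inverse square root pole next to it. For two levels at once, the answer is no, even if the prior is singular or depends on the sample size. A flat prior with a spike of any size fails at every level. Moreover, admitting explosive roots does not make the posterior a confidence distribution. The proofs rest on the fact that matching forces the Bayes risk of the one sided tests to be constant.
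\vskip.2cm\noindent
{\it Keywords}: Confidence distributions, Autoregressive processes, Unit root, Probability matching, Non informative prior.
\end{abstract}

\section{Introduction}

A statistician with no prior information about a parameter may still want to describe it by a distribution. One way is to choose a default prior and compute the posterior. Another is to use a confidence distribution, whose quantiles are confidence bounds, see Schweder and Hjort (2016). When the two agree, the prior has a good claim to be called non informative. For a scalar observation, Lindley (1958) showed that exact agreement requires a transformed location model. In regular models, on the other hand, every smooth positive prior gives agreement in the limit, and the choice only affects higher order terms (Welch and Peers, 1963).

Near an autoregressive unit root, the prior matters also in the limit. Sims and Uhlig (1991) computed the prior under which P values become posterior probabilities, and found that it changes with the data. Phillips (1991) argued for the Jeffreys prior, and Berger and Yang (1994) studied reference priors and their coverage. Frequentist bounds that remain valid near the unit root are well known, see Andrews (1993), Hansen (1999) and Mikusheva (2007), but they are obtained by inverting tests.

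Larsson (2024, 2025) took up the question through the implied prior of Pawitan and Lee (2021), which is the confidence density divided by the likelihood. He asked which prior makes the posterior a confidence distribution, and whether it has a spike at the unit root. For stationary processes, and with a normal approximation to the confidence density, he proved that $n^{-1}$ times the log implied prior is asymptotically constant. At the unit root, he proposed to add a spike, whose size was chosen from the data.

In the present paper, we determine what a prior that does not depend on the data can achieve. For each level, there is a prior whose posterior quantile is a uniformly valid confidence bound (theorem \ref{yes}). It needs a spike, and we give the order of the spike and explicit bounds for it. However, the prior cannot be flat beside the spike, and it cannot serve at any second level (theorem \ref{no}). Hence, no prior gives a confidence distribution, and this conclusion survives if explosive roots are allowed. The negative results only assume that the posterior concentrates at the usual rates in the nuisance and explosive directions.

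The closest existence results are due to M\"uller and Norets (2016) and Duanmu, Roy and Smith (2020). The former use a fixed point theorem to find coverage inducing priors at a fixed level on finite parameter spaces, and apply them to unit root problems. The latter treat compact spaces and perturbed credible regions, and point out that posterior quantiles violate their continuity condition. Our use of a fixed point on a grid is inspired by these papers. But their criterion is coverage of at least the nominal level, and for randomized one sided sets this is met trivially by a point mass at an end point. We need equality, on a continuum, and so a different map. That a matching prior may have to depend on the level was noted, through asymptotic expansions, by Fraser (2011). The source of our obstruction is that the skewness of the score varies with the parameter, which Welch and Peers (1963) identified as the obstacle to higher order matching by smooth priors. We show that near a unit root it is an obstacle of first order, for arbitrary priors.

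Section 2 defines matching, section 3 states the results and section 4 concludes. The proofs are collected in four appendices.

\section{Confidence distributions}

Consider data $\by$ from a model with parameter $\theta$, and a scalar focus parameter $\rho=\rho(\theta)$. A prior $\Pi$ is any measure that does not depend on $\by$ and gives a proper posterior $\Pi(\cdot\mid\by)$. For $0<\alpha<1$, the upper $\alpha$ quantile of the posterior is
$$q_\alpha=\max\{r:\Pi(\rho\geq r\mid\by)\geq\alpha\}.$$
If the true parameter is $\theta_0$ and $\rho_0=\rho(\theta_0)$, this quantile falls below the true value with probability
\begin{equation}
G(\alpha,\theta_0)=P_{\theta_0}(q_\alpha<\rho_0)=P_{\theta_0}\{\Pi(\rho\geq\rho_0\mid\by)<\alpha\}.\label{G}
\end{equation}
We say that the prior {\it matches level} $\alpha$ if $G(\alpha,\theta_0)=\alpha$ for all $\theta_0$.

The posterior of $\rho$ is a {\it confidence distribution} when all levels are matched, i.e.\ when $\Pi(\rho\geq\rho_0\mid\by)$ is uniformly distributed. Matching level $1/2$ makes the posterior median a median unbiased estimator. An equally tailed 95\% interval with the right error in each tail needs the two levels $0.025$ and $0.975$. Finally, if $\rho\leq 1$ and $\rho_0=1$, then (\ref{G}) is the size of the test that rejects $\rho=1$ when its posterior probability is below $\alpha$.

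Throughout, $\Phi$ and $\varphi$ are the standard normal distribution and density functions, and $z=z_\alpha=\Phi^{-1}(\alpha)$.

\section{The autoregressive model}

\subsection{Preliminaries}

As in Larsson (2025), we observe $y_1,\ldots,y_n$ from
$$y_t=\phi_1y_{t-1}+\ldots+\phi_py_{t-p}+\varepsilon_t,$$
with zero initial values and independent $N(0,\sigma^2)$ errors. The focus parameter is $\rho=\phi_1+\ldots+\phi_p$. After a linear change of coefficients,
\begin{equation}
\Delta y_t=-(1-\rho)y_{t-1}+\gamma_1\Delta y_{t-1}+\ldots+\gamma_{p-1}\Delta y_{t-p+1}+\varepsilon_t.\label{adf}
\end{equation}
We put $\eta=(\gamma_1,\ldots,\gamma_{p-1},\sigma)$, $\theta=(\rho,\eta)$, $\Gamma(x)=1-\sum_j\gamma_jx^j$ and $d(\eta)=\Gamma(1)$.

Let $\Theta$ consist of all $\theta$ for which the model is causal, together with all $\theta$ for which $\rho=1$ and $\Gamma$ has no zero in the closed unit disc. At the latter points there is a simple unit root, and $d(\eta)>0$. The set $\Theta$ is relatively open in $\{\rho\leq1\}$.

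\subsection{Likelihood}

Near the unit root, the model is approximated by the experiment in which we observe the Ornstein-Uhlenbeck process
$$dX(t)=-cX(t)dt+dW(t),\quad X(0)=0,\quad 0\leq t\leq1.$$
Its law $P_c$ has the density
\begin{equation}
L_c=\exp\left(cS-\frac{c^2}{2}J\right),\quad S=\frac{1-X(1)^2}{2},\quad J=\int_0^1X(t)^2dt,\label{L}
\end{equation}
with respect to the Wiener measure $P_0$. We call this the {\it limit experiment}.

To describe all regimes at once, let the true parameters $\theta_n=(\rho_n,\eta_n)\in\Theta$ tend to $(\rho_*,\eta_*)\in\Theta$, and let $m_n=n(1-\rho_n)\to m\in[0,\infty]$. Put $b_n=d(\eta_*)/n$ if $m<\infty$, and $b_n=\sqrt{m_n}/n$ if $m=\infty$. Let $\ell_n(u)$ be the log likelihood ratio of $\theta$ to $\theta_n$, as a function of
$$u=(u_1,u_2),\quad u_1=(\rho_n-\rho)/b_n,\quad u_2=\sqrt n(\eta-\eta_n).$$
The following lemma collects standard asymptotics in the form that we need.

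\begin{lemma}\label{lik}
There are random vectors $N_n$ and matrices $I_n$ such that:
\begin{enumerate}
\item[(a)] For each $R$, uniformly in $u_1\in\R$ and $|u_2|\leq R$,
$$\ell_n(u)=u'N_n-\tfrac12u'I_nu+o_p(1)(1+u_1^2).$$
\item[(b)] If $\sigma$ is restricted to a compact subset of $(0,\infty)$, then $\ell_n(u)\leq V_n-|u|^2/V_n$ for all $u$, where $0<V_n=O_p(1)$.
\item[(c)] If $m=\infty$, then $I_n$ tends in probability to a constant positive definite matrix $I$, and $N_n\dlim N(0,I)$.
\item[(d)] If $m<\infty$ and $c=m/d(\eta_*)$, then jointly $N_n\dlim(S-cJ,Z)$ and $I_n\dlim{\rm diag}(J,\Sigma)$. Here $X$ has the law $P_c$, $Z\sim N(0,\Sigma)$ is independent of $X$, and $\Sigma$ is positive definite and depends only on $\eta_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix 1.
\end{proof}

\subsection{Matching priors in the limit experiment}

In the limit experiment, a prior is a nonzero measure $\pi$ such that
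\begin{equation}
\int e^{-\delta a^2}\pi(da)<\infty\quad\text{for all }\delta>0.\label{proper}
\end{equation}
Since $J$ is positive and takes arbitrarily small values with positive probability, (\ref{proper}) holds if and only if the posterior is almost surely proper. Write
$$M_c=\int_{a\leq c}L_a\,\pi(da),\quad M=\int L_a\,\pi(da),\quad F(c)=M_c/M.$$
Small values of $c$ correspond to large values of $\rho$. So in accordance with (\ref{G}), we say that $\pi$ matches level $\alpha$ on $[c_0,\infty)$ if
\begin{equation}
P_c\{F(c)<\alpha\}=\alpha\quad\text{for all }c\geq c_0.\label{match}
\end{equation}

\begin{theorem}\label{limit}
Let $0<\alpha<1$.
\begin{enumerate}
\item[(a)] There is a prior on $[0,\infty)$ that matches level $\alpha$ on $[0,\infty)$.
\item[(b)] Let $\pi$ be any prior on $[0,\infty)$ that matches level $\alpha$ on $[c_0,\infty)$, for some $c_0\geq0$. Then $\pi$ has no atoms in $(c_0,\infty)$. After multiplication by a positive constant, it satisfies
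\begin{equation}
\pi[0,c]=\sqrt{2c}+\frac{z_\alpha}{4}\log c+O(1),\quad c\to\infty,\label{growth}
\end{equation}
and its image $\nu$ under $c\mapsto\sqrt{2c}$ satisfies, for every $h>0$,
\begin{equation}
\nu[s,s+h]\to h,\quad s\to\infty.\label{flat}
\end{equation}
If $c_0=0$, then with the same normalization,
\begin{equation}
\frac{\varphi(z_\alpha)}{1-\alpha}\leq\pi\{0\}\leq\frac{\varphi(z_\alpha)}{\alpha(1-\alpha)}.\label{spike}
\end{equation}
\item[(c)] No prior on $[0,\infty)$ matches two different levels on a half line $[c_0,\infty)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix 2.
\end{proof}

The Fisher information for $c$ is asymptotic to $1/(2c)$, so the main term of (\ref{growth}) is that of the Jeffreys prior. The second term shows that the level can be read off from the prior. As for the spike, (\ref{spike}) places it between 0.79 and 1.60 for $\alpha=0.5$, and between 2.06 and 2.18 for $\alpha=0.95$.

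One might hope to obtain a confidence distribution by giving prior mass to explosive values $c<0$. This does not work.

\begin{proposition}\label{explosive}
For any $c_0\geq0$, no prior on $\R$ matches all levels on $[c_0,\infty)$.
\end{proposition}
\begin{proof}
See Appendix 3.
\end{proof}

The proof shows that the extreme levels $\alpha\to0$ force the prior to be flat for large $c$, whereas a fixed level forbids this.

\subsection{Non informative priors for the autoregression}

We now return to (\ref{adf}), and write $G_n$ for (\ref{G}) with sample size $n$ and prior $\Pi_n$.

Let $g\geq0$ be a nonzero continuous function with compact support in $\Theta$. Put $d_+=\max(d,d_0)$, where $d_0>0$ is so small that $d_+=d$ at the unit root points of this support. With $\pi$ from theorem \ref{limit}(a), define a proper prior by
\begin{equation}
\Pi_n(A)\propto\int\!\!\int 1_A(\theta)g(\theta)\,\pi(da)\,d\eta,\quad\theta=\left(1-\frac{a\,d_+(\eta)}{n},\ \eta\right).\label{prior}
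\end{equation}

\begin{theorem}\label{yes}
For the priors (\ref{prior}) and every compact set $\Theta_0\subset\{g>0\}$,
$$\sup_{\theta\in\Theta_0}|G_n(\alpha,\theta)-\alpha|\to0,\quad n\to\infty.$$
\end{theorem}
\begin{proof}
See Appendix 4.
\end{proof}

Any compact subset of $\Theta$ is covered by a suitable $g$. By (\ref{growth}), $\Pi_n$ tends weakly to the law with density proportional to $g(\theta)\{d_+(\eta)(1-\rho)\}^{-1/2}$. If $g$ is positive at some unit root point, then by (\ref{spike}), the prior probability of a unit root is of exact order $n^{-1/2}$.

For the converse, let $\Pi_n$ be arbitrary joint priors for $(\rho,\eta)$. Fix a point $(1,\eta_0)\in\Theta$ and a number $c_0\geq0$, and put
$$\theta_n(c,\xi)=\left(1-\frac{c\,d(\eta_0)}{n},\ \eta_0+\frac{\xi}{\sqrt n}\right).$$
In these coordinates, let $D_R=\{(c,\xi):c\geq-R,\ |\xi|\leq R\}$. We assume that
\begin{equation}
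\lim_{R\to\infty}\liminf_{n\to\infty}E_{\theta_n(c,\xi)}\Pi_n(D_R\mid\by)=1\quad\text{for all }c\geq c_0,\ \xi\in\R^p.\label{tight}
\end{equation}
For priors on $\{\rho\leq1\}$, this only says that the posterior of $\eta$ concentrates at the rate $n^{-1/2}$. The matching property that we consider is
\begin{equation}
G_n\{\alpha,\theta_n(c,\xi)\}\to\alpha\quad\text{for all }c\geq c_0,\ \xi\in\R^p.\label{local}
\end{equation}
It is weaker than uniform matching in a neighbourhood of $(1,\eta_0)$. If $g(1,\eta_0)>0$, theorem \ref{yes} and its proof show that the priors (\ref{prior}) satisfy both (\ref{tight}) and (\ref{local}).

\begin{theorem}\label{no}
Let $\Pi_n$ be any priors that satisfy (\ref{tight}).
\begin{enumerate}
\item[(a)] If they are concentrated on $\{\rho\leq1\}$, then (\ref{local}) holds for at most one $\alpha$.
\item[(b)] Suppose in addition that, in a fixed neighbourhood of $(1,\eta_0)$, their restrictions to $\{\rho<1\}$ have densities that do not depend on $\rho$. Then (\ref{local}) holds for no $\alpha$, whatever mass is put on $\{\rho=1\}$.
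\item[(c)] Even if mass on $\{\rho>1\}$ is allowed, (\ref{local}) cannot hold for all $\alpha$.
\end{enumerate}
The same is true along any subsequence of sample sizes, and when $\sigma$ is known and is removed from $\eta$.
\end{theorem}
\begin{proof}
See Appendix 4.
\end{proof}

Since $c_0$ is arbitrary, the failure is not confined to the boundary point. For $p=1$, known $\sigma$ and priors on $[-1,1]$, condition (\ref{tight}) is void. Applying part (a) to nearly optimal priors, we then find that for any $\alpha_1\neq\alpha_2$,
$$\liminf_{n\to\infty}\ \inf_{\Pi_n}\ \sup_{0<\rho\leq1}\ \max_{i=1,2}|G_n(\alpha_i,\rho)-\alpha_i|>0.$$
Observe also that part (b) does not contradict the flatness found by Larsson (2024, 2025). On the scale $n^{-1}\log$, every fixed positive density is flat.

\section{Concluding remarks}

We have shown that in an autoregression that is stationary or has a unit root, Bayesian and frequentist one sided inference can be reconciled at any one level, but not at two. The spike suggested by Larsson is indeed necessary, and it can be fixed without looking at the data once the level is given. It has to be combined with a prior of Jeffreys type.

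Some questions remain. We have no closed form for the matching prior and have not proved that it is unique. Nor have we computed the smallest coverage error that is attainable at two levels. Our negative results concern each tail separately, so they leave room for two sided intervals whose two errors cancel, or for conservative ones. It would also be of interest to know how many levels can be matched when explosive roots are allowed, and to treat models with deterministic terms.

\section*{Appendix 1: Proof of lemma \ref{lik}}

Put $e_t=\varepsilon_t/\sigma_n$, $\kappa=\sigma_n^2/\sigma^2$ and
$$x_t=\sigma_n^{-1}(-b_ny_{t-1},\ n^{-1/2}\Delta y_{t-1},\ \ldots,\ n^{-1/2}\Delta y_{t-p+1})'.$$
If $v$ consists of the first $p$ coordinates of $u$, then exactly
$$\ell_n(u)=\kappa\left(v'\sum x_te_t-\frac12v'\sum x_tx_t'v\right)-\frac{\kappa-1}{2}\sum(e_t^2-1)-\frac n2(\kappa-1-\log\kappa).$$
Take
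$$N_n=\left(\sum x_te_t,\ \frac{\sum(e_t^2-1)}{\sigma_n\sqrt n}\right),\quad I_n={\rm diag}\left(\sum x_tx_t',\ \frac{2}{\sigma_n^2}\right).$$
On compact sets, $\kappa-1-\log\kappa$ is at least a positive multiple of $(\kappa-1)^2$. Hence, (a) and (b) follow from (c) and (d) by Taylor expansion and by completing the square, respectively.

If $\rho_*<1$, the moving average coefficients of $y_t$ decay geometrically, uniformly in $n$. Then (c) is the usual law of large numbers and martingale central limit theorem.

Let $\rho_*=1$. The autoregressive polynomial $(1-x)\Gamma_n(x)+(1-\rho_n)x$ factors as $(1-r_nx)Q_n(x)$, where $Q_n\to\Gamma_*$ and $1-r_n=(1-\rho_n)\{d(\eta_*)^{-1}+o(1)\}$. Define $\tilde y_t=r_n\tilde y_{t-1}+\varepsilon_t$, with $\tilde y_0=0$. The power series $1/Q_n(x)-1/Q_n(1)$ equals $1-x$ times a series with uniformly summable coefficients, and $(1-r_n)^2E\tilde y_t^2\leq(1-r_n)\sigma_n^2$. It follows that, uniformly in $t$, the difference $y_t-\tilde y_t/Q_n(1)$ is bounded in $L^2$, and $\Delta y_t$ differs by $o(1)$ in $L^2$ from the causal autoregression with polynomial $\Gamma_*$.

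Since $nb_n^2\to0$, we may replace $y_t$ by $\tilde y_t/Q_n(1)$ in the first entries of $N_n$ and $I_n$. Moreover, $2y_t\Delta y_t=y_t^2-y_{t-1}^2+(\Delta y_t)^2$ gives $\sum y_{t-1}\Delta y_{t-j}=O_p(n)$, so the other entries in the first row of $I_n$ tend to zero. The block for $\eta$ tends to a positive definite matrix $\Sigma$.

If $m=\infty$, then $(1-r_n^2)\sum\tilde y_{t-1}^2/(n\sigma_n^2)\to1$ in probability (Giraitis and Phillips, 2006), so the first entry of $I_n$ tends to $1/\{2d(\eta_*)\}$. The $x_t$ are Gaussian with $\max_tE|x_t|^2=O(1/n)$, and the martingale central limit theorem gives (c).

If $m<\infty$, then $n(1-r_n)\to c$. The first entries of $N_n$ and $I_n$ converge to $-\int XdW=S-cJ$ and $J$, jointly with the normalized partial sums of $e_t$, which converge to $W$ (Chan and Wei, 1987, Phillips, 1987). The martingales with increments $e_t\Delta y_{t-j}$ and $e_t^2-1$ are asymptotically orthogonal to these partial sums. By the functional martingale central limit theorem, their Gaussian limit is independent of $W$. This gives (d).

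\section*{Appendix 2: Proof of theorem \ref{limit}}

In this appendix, priors are concentrated on $[0,\infty)$, and $G(c)=P_c\{F(c)<\alpha\}$. The letter $C$ denotes finite constants that may change from line to line. Note that $E_cJ\leq1/(2c)$ and $E_cX(1)^2\leq1/(2c)$, and that $c\mapsto P_c$ is continuous in total variation.

\subsection*{Monotonicity and atoms}

From (\ref{L}),
\begin{equation}
\frac{L_a}{L_c}=\exp\left[\frac{a-c}{2}\{1-X(1)^2\}-\frac{a^2-c^2}{2}J\right].\label{ratio}
\end{equation}
This is decreasing in both $X(1)^2$ and $J$ if $a>c$, and increasing in both if $0\leq a<c$. Hence, $F(c)$ is strictly increasing in both, unless it is identically 0 or 1. The conditional law of $J$ given $X(1)$ has no atoms, because $J$ is a nonconstant quadratic function of the first Fourier coefficient of the Brownian bridge. Thus,
\begin{equation}
P_a\{F(c)=\alpha\}=0\quad\text{for all }a,c,\label{noties}
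\end{equation}
and likewise for $F(c-)$. It follows that $G$ is right continuous, with left limits $G(c-)=P_c\{F(c-)<\alpha\}$.

Suppose that (\ref{match}) holds and that $c>c_0$ is an atom. Then $F(c-)<F(c)$ for every nonzero path, while $G(c-)=G(c)=\alpha$. The function $\{F(c-)+F(c)\}/2$ is continuous on the connected space of nonzero paths, and it takes values on both sides of $\alpha$. So it equals $\alpha$ somewhere, and the open set $\{F(c-)<\alpha<F(c)\}$ is not empty. This set has positive probability, which contradicts $G(c-)=G(c)$. Hence, there are no atoms in $(c_0,\infty)$.

Next, $V=X^2$ solves $dV=(1-2cV)dt+2\sqrt V\,d\tilde W$ for a Wiener process $\tilde W$. By the comparison theorem (Karatzas and Shreve, 1991, proposition 5.2.18), solutions driven by the same $\tilde W$ are ordered in the same way as their drifts. Thus $(X(1)^2,J)$ is stochastically decreasing in the parameter, and
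\begin{equation}
P_a\{F(c)<\alpha\}\ \text{ is nondecreasing in }a.\label{mono}
\end{equation}

\subsection*{Existence}

Fix $k\geq2$, and put $N=k^2$ and $a_j=j/k$. Consider the priors with weights $\mu=(\mu_0,\ldots,\mu_N)$ on $a_0,\ldots,a_N$, where $\mu$ is in the unit simplex. Let $G_j=G(a_j)$ for $0\leq j<N$, and define $G_{-1}=G_N=\alpha$. By (\ref{noties}), the differences $\Delta_j=G_j-G_{j-1}$, $0\leq j\leq N$, are continuous in $\mu$. Their sum is zero.

We claim that $\mu_j=0$ implies $\Delta_j\geq0$. If $\mu_0=0$ then $G_0=1$, and if $\mu_N=0$ then $G_{N-1}=0$. For the other $j$, $\mu_j=0$ gives $F(a_j)=F(a_{j-1})$, and the claim follows from (\ref{mono}).

By Brouwer's theorem, the map $\mu_j\mapsto(\mu_j+\Delta_j^+)/(1+\sum_i\Delta_i^+)$ has a fixed point, at which $\Delta_j^+=\mu_j\sum_i\Delta_i^+$. If the last sum were positive, we would have $\Delta_j>0$ whenever $\mu_j>0$, and $\Delta_j\geq0$ otherwise. This contradicts $\sum_j\Delta_j=0$. Hence all $\Delta_j$ vanish, and all $G_j$ equal $\alpha$.

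Call the resulting prior $\pi_k$, rescaled so that $\pi_k[0,1]=1$, and let $F_k$ be its posterior distribution function. Since $F_k$ is constant between grid points, $P_c\{F_k(c)<\alpha\}\to\alpha$ for every $c\geq0$.

We must prevent mass from escaping. Fix $c>0$ and put
\begin{equation}
\delta(c)=\frac{4}{(1-\alpha)c},\quad\text{so that}\quad P_c\{J\geq\delta(c)/4\}\leq\frac{1-\alpha}{2}.\label{delta}
\end{equation}
For a suitable $C$ and all large $k$, there is then a path with $F_k(c)\geq\alpha$, $J<\delta(c)/4$ and $|S|\leq C$. At this path, $L_a\geq C^{-1}e^{-\delta(c)a^2}$ for all $a$, and $L_a\leq e^{c/2}$ for $a\leq c$. Hence, $\alpha M\leq M_c$ gives
$$\int e^{-\delta(c)a^2}\pi_k(da)\leq C(c)\,\pi_k[0,c].$$
The case $c=1$ shows that the $\pi_k$ are uniformly bounded on compact sets. Since $\delta(c)\to0$ as $c\to\infty$, the general case then shows that (\ref{proper}) holds uniformly in $k$, for each $\delta$. So a subsequence converges vaguely to a prior $\pi$ with $\pi[0,1]\geq1$, and $F_k(c)\to F(c)$ at each nonzero path when $\pi\{c\}=0$. By (\ref{noties}), $G(c)=\alpha$ for these $c$, and by right continuity for all $c\geq0$. This proves (a).

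\subsection*{A simple estimator}

From now on we use the scale $s=\sqrt{2c}$, and write $P^s$, $E^s$, $L^s$ and $M^s$ for $P_c$, $E_c$, $L_c$ and $M_c$. Define
$$\hat s=J^{-1/2},\quad U=\frac s2(1-s^2J).$$

\begin{lemma}\label{edge}
For all $s\geq0$ and $x>0$,
\begin{equation}
P^s(|\hat s-s|\geq x)\leq2\sqrt2\,e^{-x^2/8}.\label{tail}
\end{equation}
As $s\to\infty$, uniformly in $x$,
\begin{align}
P^s(U\leq x)&=\Phi(x)+\frac{x^2-3/2}{s}\varphi(x)+O(s^{-2}),\label{edgeU}\\
P^s(\hat s-s\leq x)&=\Phi(x)-\frac{x^2+3}{2s}\varphi(x)+\epsilon_s(x),\label{edges}
\end{align}
where $\sup_x|\epsilon_s(x)|+\int|\epsilon_s(x)|dx=O(s^{-3/2})$.
\end{lemma}
\begin{proof}
For $\beta>0$ and $\lambda=(\beta^2-c^2)/2$, we have $e^{-\lambda J}L_c=e^{(c-\beta)S}L_\beta$. As $X(1)$ is normal under $P_\beta$, we get the well-known formula
\begin{equation}
E_ce^{-\lambda J}=e^{(c-\beta)/2}\left\{1+\frac{c-\beta}{2\beta}(1-e^{-2\beta})\right\}^{-1/2},\label{laplace}
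\end{equation}
valid for all real $c$. For $c\geq0$, the expression in braces is at least $1/2$. Take $\beta=t^2/2$, where $t=s\pm x>0$. By Markov's inequality, the probability that $\hat s$ lies beyond $t$ is at most
$$\sqrt2\exp\left(\frac{\lambda}{t^2}+\frac{c-\beta}{2}\right)=\sqrt2\exp\left\{-\frac{(t^2-s^2)^2}{8t^2}\right\}\leq\sqrt2\,e^{-x^2/8}.$$
This is (\ref{tail}).

Next, take $\beta=c(1+4\omega/s)^{1/2}$ in (\ref{laplace}). By analytic continuation, uniformly for complex $|\omega|\leq1$,
$$\log E^se^{\omega U}=\frac{\omega^2}{2}+\frac{\omega/2-\omega^3}{s}+O(s^{-2}).$$
So up to $O(s^{-2})$, the first three cumulants of $U$ are $1/(2s)$, $1$ and $-6/s$. Convolution with $e^{-ct}$ has norm at most $1/c$ on $L^2[0,1]$. Hence, $U=s/2-\sum_jk_j\chi_j$ with independent $\chi^2_1$ variables $\chi_j$, where $0\leq k_j\leq2/s$ and $2\sum k_j^2\to1$.

Let $\psi$ be the characteristic function of $U$. For real $\omega$, the remainder of $\log\psi(\omega)$ after three cumulants is at most $C\omega^4\sum k_j^4\leq C\omega^4/s^2$. Thus, for $|\omega|\leq\log s$,
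$$\left|\psi(\omega)-e^{-\omega^2/2}\left\{1+\frac{i\omega/2-(i\omega)^3}{s}\right\}\right|\leq Cs^{-2}(|\omega|+\omega^6)e^{-\omega^2/2}.$$
By concavity of the logarithm, for large $s$,
$$|\psi(\omega)|=\prod_j(1+4k_j^2\omega^2)^{-1/4}\leq(1+16\omega^2/s^2)^{-s^2/64},$$
so the integral of $|\psi(\omega)/\omega|$ over $|\omega|>\log s$ is $O(s^{-2})$. Fourier inversion gives (\ref{edgeU}).

Finally, for $|x|\leq\log s$, the event $\hat s-s\leq x$ is the same as
\begin{equation}
U\leq\frac s2\{1-(1+x/s)^{-2}\}=x-\frac{3x^2}{2s}+O(|x|^3s^{-2}).\label{Us}
\end{equation}
Inserting this in (\ref{edgeU}), and using (\ref{tail}) for $|x|>\log s$, we obtain (\ref{edges}).
\end{proof}

\subsection*{The Bayes risk is constant}

Assume (\ref{match}), put $s_0=\sqrt{2c_0}$, and let $\nu$ be the prior on the new scale. Consider testing whether the parameter is at most $s$, with costs $1-\alpha$ and $\alpha$ for the two kinds of error. The rejection region $A$ has the integrated risk
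$$R_s(A)=(1-\alpha)\int_{t\leq s}P^t(A)\nu(dt)+\alpha\int_{t>s}P^t(A^c)\nu(dt).$$
This is minimized by $A_s=\{M^s<\alpha M\}$, with the minimum
$$w(s)=E_0\min\{(1-\alpha)M^s,\ \alpha(M-M^s)\}.$$
Condition (\ref{match}) says that $P^s(A_s)=\alpha$ for $s\geq s_0$.

We will compare $A_s$ with $B_s=\{\hat s+z>s\}$. We have $R_s(B_s)=\int r(t,s)\nu(dt)$, where $r(t,s)=(1-\alpha)P^t(B_s)$ for $t\leq s$ and $r(t,s)=\alpha P^t(B_s^c)$ for $t>s$. This function is defined for all real $s$, and by (\ref{tail}),
\begin{equation}
r(t,s)\leq Ce^{-(s-t)^2/16}.\label{rtail}
\end{equation}

\begin{lemma}\label{const}
On $[s_0,\infty)$, $w(s)$ equals a constant $w\in(0,\infty)$. Moreover, there are $C,l,\delta>0$ such that $\nu[s-1,s]\leq C$ for all $s$, and $\nu[s-l,s+l]\geq\delta$ for all $s\geq s_0$.
\end{lemma}
\begin{proof}
The test that always rejects shows that $w(s)\leq(1-\alpha)\nu[0,s]<\infty$. Since $0<P^s(A_s)<1$, there is prior mass in both $[0,s]$ and $(s,\infty)$, so $w(s)>0$.

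The function $x\mapsto\min\{(1-\alpha)x,\alpha(M-x)\}$ has the derivative $1\{x<\alpha M\}-\alpha$, except at one point. As there are no atoms beyond $s_0$, $M^t$ is continuous in $t\geq s_0$, with $dM^t=L^t\nu(dt)$. The chain rule and Fubini's theorem give
$$w(s)-w(s_0)=\int_{(s_0,s]}\{P^t(A_t)-\alpha\}\nu(dt)=0.$$

Let $s\geq\max(s_0,1)$ and $s-1\leq t\leq s$. The Kullback-Leibler divergence $E^s\log(L^s/L^t)$ equals $(s^2-t^2)^2E^sJ/8\leq1/2$. Applying the data processing inequality to the indicator of $A_s$, we get $\alpha\log\{1/P^t(A_s)\}\leq1/2+\log2$. So $P^t(A_s)$ is bounded away from zero, and $R_s(A_s)=w$ gives $\nu[s-1,s]\leq C$. For smaller $s$, this bound holds because $\nu$ is locally finite.

Finally, $w\leq R_s(B_s)\leq C\int e^{-(s-t)^2/16}\nu(dt)$. By the bound just proved, the region $|t-s|>l$ contributes at most $w/2$ if $l$ is large. This gives the lower bound.
\end{proof}

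The next lemma shows that the simple test is nearly Bayes. No smoothness of $\nu$ is needed.

\begin{lemma}\label{near}
As $s\to\infty$, $\int r(t,s)\nu(dt)=w+O(s^{-3/2})$.
\end{lemma}
\begin{proof}
Put $Y=sX(1)^2/2$ and $\tau=(t^2-s^2)/(2s)$. By (\ref{ratio}), $(\alpha M-M^s)/L^s$ equals
$$H(U,Y)=\int(\alpha-1\{t\leq s\})\exp\left\{\tau\left(1+\frac\tau s\right)U-\tau Y-\frac{\tau^2}{2}\right\}\nu(dt).$$
Thus $A_s=\{H>0\}$, and
\begin{equation}
R_s(B_s)-w=E^s(|H|;\ A_s\triangle B_s).\label{excess}
\end{equation}
Since $1+\tau/s\geq1/2$, $H$ is increasing in $U$ and decreasing in $Y$. On the rectangle $|U+z|\leq1$, $0\leq Y\leq1$, and uniformly for large $s$,
\begin{equation}
C^{-1}\leq\partial H/\partial U\leq C,\quad|\partial H/\partial Y|\leq C.\label{der}
\end{equation}
Indeed, the differentiated integrands are bounded by $Ce^{-\tau^2/4}$, and $|\tau|\geq|t-s|/2$, so the upper bounds follow from lemma \ref{const}. The integrand of $\partial H/\partial U$ is nonnegative, and it is bounded away from zero on $[s+1,s+1+2l]$, which has mass at least $\delta$.

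Put $\epsilon=s^{-3/4}$. For $t\geq s/2$, the variance of $X(1)$ under $P^t$ is at most $4/s^2$, so
\begin{equation}
P^t(Y>\epsilon)\leq2\exp(-s^{1/4}/4).\label{Y}
\end{equation}
If $H(-z-\epsilon,\epsilon)>0$, then $A_s$ contains $\{U>-z-\epsilon,\ Y\leq\epsilon\}$. By (\ref{edgeU}) and (\ref{Y}), this event has probability $\alpha+\varphi(z)\epsilon+O(1/s)$, which exceeds $\alpha$ for large $s$. If $H(-z+\epsilon,0)<0$, then $A_s$ is contained in $\{U>-z+\epsilon\}$, which has probability less than $\alpha$. Both contradict $P^s(A_s)=\alpha$. Hence $H(-z-\epsilon,\epsilon)\leq0\leq H(-z+\epsilon,0)$, and (\ref{der}) gives $|H(-z,0)|\leq C\epsilon$.

By (\ref{der}) and monotonicity, $H$ therefore has the sign of $U+z$ when $Y\leq\epsilon$ and $|U+z|>C\epsilon$. By (\ref{Us}), $B_s=\{U>-z+O(1/s)\}$. So on $(A_s\triangle B_s)\cap\{Y\leq\epsilon\}$ we have $|U+z|\leq C\epsilon$, and then also $|H|\leq C\epsilon$. This event has probability $O(\epsilon)$ by (\ref{edgeU}), and it contributes $O(\epsilon^2)=O(s^{-3/2})$ to (\ref{excess}).

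The contribution of $\{Y>\epsilon\}$ is at most the part of $R_s(B_s)$ that is incurred on this event. It is thus bounded by $\int\min\{r(t,s),P^t(Y>\epsilon)\}\nu(dt)$. Using (\ref{Y}) for $|t-s|\leq s/2$ and (\ref{rtail}) otherwise, we see that this is $O(s^{-3/2})$ as well.
\end{proof}

\subsection*{The shape of the prior}

Normalize the prior so that $w=\varphi(z)$. Define $K(x)=(1-\alpha)\Phi(z-x)$ for $x\geq0$, and $K(x)=\alpha\Phi(x-z)$ for $x<0$. By (\ref{edges}),
$$r(t,t+x)=K(x)+\frac{(x-z)^2+3}{2t}(1\{x\geq0\}-\alpha)\varphi(x-z)+O(|\epsilon_t(x-z)|).$$
Since $\Phi(z)=\alpha$, direct integration gives
$$\int K(x)dx=\varphi(z),\quad\int(y^2+3)(1\{y\geq-z\}-\alpha)\varphi(y)dy=-z\varphi(z).$$
Hence, for $t\geq1$,
\begin{equation}
\int_{-\infty}^\infty r(t,s)ds=\varphi(z)\left(1-\frac{z}{2t}\right)+O(t^{-3/2}).\label{intr}
\end{equation}
Now integrate lemma \ref{near} over $s$. By (\ref{rtail}) and lemma \ref{const},
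$$\varphi(z)T+O(1)=\int_0^T\!\!\int r(t,s)\nu(dt)ds=\int_{[0,T]}\int_{-\infty}^\infty r(t,s)ds\,\nu(dt)+O(1),$$
and (\ref{intr}) yields
$$\nu[0,T]=T+\frac z2\int_{[1,T]}\frac{\nu(dt)}{t}+O(1).$$
By lemma \ref{const}, the integral is $O(\log T)$, so $\nu[0,T]=T+O(\log T)$. Integration by parts then shows that the integral is $\log T+O(1)$. With $T=\sqrt{2c}$, this is (\ref{growth}).

For (\ref{flat}), we use the Wiener-Pitt Tauberian theorem (Rudin, 1991, theorem 9.7). It states that if $K$ is integrable, its Fourier transform has no real zero, $\psi$ is bounded and uniformly continuous, and $(K*\psi)(s)\to b\int K$ as $s\to\infty$, then $\psi(s)\to b$. Our $K$ is continuous, with $K'(x)=(\alpha-1\{x\geq0\})\varphi(x-z)$. For $\omega\neq0$, this gives
$$\int e^{i\omega x}K(x)dx=\varphi(z)e^{i\omega z-\omega^2/2}\,\frac1\omega\int_0^\omega e^{y^2/2-izy}dy.$$
The last integral is clearly nonzero if $z=0$. If $z\neq0$ and $\omega>0$, then $-iz$ times the integral equals
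$$e^{\omega^2/2-iz\omega}-\left(1+\int_0^\omega ye^{y^2/2-izy}dy\right).$$
The term in brackets has modulus strictly less than $1+\int_0^\omega ye^{y^2/2}dy=e^{\omega^2/2}$, so the difference is nonzero. Negative $\omega$ follow by conjugation.

Since $|r(t,s)-K(s-t)|\leq C\min\{1/t,e^{-(s-t)^2/16}\}$, lemma \ref{near} gives $(K*\nu)(s)\to\int K$. Let $f$ be continuous with compact support. Then $f*\nu$ is bounded and uniformly continuous, and $K*(f*\nu)=f*(K*\nu)\to\int f\int K$. Hence $(f*\nu)(s)\to\int f$, which implies (\ref{flat}).

If $c_0=0$, then
$$(1-\alpha)\alpha\,\pi\{0\}\leq R_0(A_0)=w\leq(1-\alpha)\pi\{0\},$$
which is (\ref{spike}). This completes (b). If a prior matched two levels, the main term of (\ref{growth}) would force the two normalizations to agree, and the second term would force the two values of $z_\alpha$ to agree. This proves (c).

\section*{Appendix 3: Proof of proposition \ref{explosive}}

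Suppose that $F(c)$ is uniform under $P_c$ for all $c\geq c_0$. Choose $c_1\geq c_0$ with $\pi[-c_1,c_1]>0$, and fix $c,c'\geq c_1$. Let $Q_\epsilon$ be the law $P_c$ conditioned on $F(c)<\epsilon$. We study it as $\epsilon\to0$.

By (\ref{ratio}), $M_c/L_c\geq e^{-c}\pi[-c,c]$. By (\ref{ratio}) and (\ref{proper}), $(M-M_c)/L_c$ is bounded on $\{J\geq j\}$ for each $j>0$. So $F(c)$ is bounded away from zero there, and $J\to0$ under $Q_\epsilon$.

The Karhunen-Lo\`eve eigenfunctions of the Wiener process are $\sqrt2\sin\{(k-1/2)\pi t\}$, and their squares all equal 2 at $t=1$. The signs of the coefficients are independent and symmetric given their absolute values. Hence,
$$E_0\{X(1)^2\mid J\}=2J.$$
For fixed $J$, $F(c)$ is increasing in $X(1)^2$, also for priors on $\R$. So the density $dQ_\epsilon/dP_0$ is nonincreasing in $X(1)^2$ for fixed $J$, and the mean of $X(1)^2/J$ under $Q_\epsilon$ is at most 2.

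It follows that, in $Q_\epsilon$ probability, $X(1)^4/J\to0$ and $L_a\to e^{a/2}$ locally uniformly in $a$. Also, $L_a\leq\exp\{a/2+X(1)^4/(8J)\}$ for all real $a$. Put
$$\Lambda(c)=\int_{a\leq c}e^{a/2}\pi(da)\in(0,\infty].$$
Then $M_c\to\Lambda(c)$, $M_{c'}\to\Lambda(c')$, and $M_{c'}-M_c$ stays bounded. Thus $F(c')/F(c)\to\lambda$, where $\lambda=\Lambda(c')/\Lambda(c)$ if $\Lambda$ is finite, and $\lambda=1$ otherwise. For each $\lambda'>\lambda$ and small $\epsilon$,
\begin{align*}
\lambda'\epsilon=P_{c'}\{F(c')<\lambda'\epsilon\}&\geq\epsilon E_{Q_\epsilon}\{L_{c'}/L_c;\ F(c')<\lambda'F(c)\}\\
&\geq\epsilon\{e^{(c'-c)/2}-o(1)\}.
\end{align*}
Hence $\lambda\geq e^{(c'-c)/2}$. Taking $c'>c$ shows that $\Lambda$ is finite. Interchanging $c$ and $c'$ then shows that $\Lambda(c)$ is proportional to $e^{c/2}$. So $\pi$ is a positive multiple of Lebesgue measure on $(c_1,\infty)$.

Now fix a level, and consider the Bayes risk $w(s)$ of Appendix 2 for $s\geq\sqrt{2c_1}$, with the explosive values included in the null hypothesis. For $a<0$, (\ref{laplace}) with $\beta=(a^2+1)^{1/2}$ gives $E_ae^{-J/2}\leq2\beta e^a$, so $P_a(J\leq1)\leq Ce^{a/2}$. Together with $\Lambda<\infty$ and (\ref{tail}), this shows that the rejection region $\{J\leq1\}$ has finite risk. So $w(s)$ is finite.

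The arguments for the constancy of $w(s)$ and for the upper bound in lemma \ref{const} use only finiteness, matching and the absence of atoms. They therefore give $\nu[s-1,s]\leq C$ for all large $s$. But Lebesgue measure in $c$ is $s\,ds$, and we have a contradiction.

\section*{Appendix 4: Proofs of theorems \ref{yes} and \ref{no}}

\subsection*{Theorem \ref{yes}}

By compactness, it is enough to show that $G_n(\alpha,\theta_n)\to\alpha$ along (sub)sequences in $\Theta_0$ as in lemma \ref{lik}. By Skorokhod's representation, we may argue as if the convergences in that lemma were almost sure. The function $g$ is bounded, and for fixed $u$ it tends to $g(\rho_*,\eta_*)>0$.

Let $m<\infty$. For fixed $a$ in (\ref{prior}) and fixed $u_2$,
$$u_1=\{a\,d_+(\eta)-m_n\}/d(\eta_*)\to a-c,$$
and we always have $|u_1|\geq a/C-C$. The event $\rho\geq\rho_n$ is $a\leq m_n/d_+(\eta)$. Its indicator tends to $1\{a\leq c\}$ for $\pi$ almost all $a$, because it always contains $a=0$, and $\pi$ has no other atom. By lemma \ref{lik}(b) and (\ref{proper}), dominated convergence applies. By lemma \ref{lik}(a) and (d), the integral over $u_2$ factors out in the limit. Hence $\Pi_n(\rho\geq\rho_n\mid\by)\dlim F(c)$, with $X$ distributed as $P_c$. Now (\ref{noties}) and (\ref{match}) give the result.

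Let $m=\infty$. For fixed $u_2$, the variable $s=\sqrt{2a}$ is related to $u_1$ by
$$s=s_n(u_1)=\{2(m_n+\sqrt{m_n}\,u_1)/d_+(\eta)\}^{1/2}.$$
Here $s_n(0)\to\infty$, $|s_n(u_1)-s_n(0)|\leq C|u_1|$, and $s_n(u_1)-s_n(0)\to u_1/\{2d_+(\eta_*)\}^{1/2}$ locally uniformly. By (\ref{flat}), the measure that $\pi$ induces on $u_1$ tends vaguely to a multiple of Lebesgue measure, and the multiple does not depend on $u_2$. By lemma \ref{const}, its mass on $[-R,R]$ is at most $C(1+R)$, uniformly in $n$ and $u_2$. So by lemma \ref{lik}(a)-(c) and dominated convergence, the posterior of $u$ tends to $N(I^{-1}N_\infty,I^{-1})$, where $N_\infty\sim N(0,I)$. Therefore,
$$\Pi_n(\rho\geq\rho_n\mid\by)=\Pi_n(u_1\leq0\mid\by)\dlim\Phi\left\{-\frac{(I^{-1}N_\infty)_1}{\sqrt{(I^{-1})_{11}}}\right\},$$
which is uniformly distributed. This completes the proof.

\subsection*{Theorem \ref{no}}

We regard $\Pi_n$ as a measure in the coordinates $(a,x)$ of $\theta_n(a,x)$. If the true value is $\theta_n(c,\xi)$, lemma \ref{lik} applies with $u=(a-c,x-\xi)$. Assume that (\ref{local}) holds for at least one $\alpha$.

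At first, we extract a limit of the priors. Let the true value be $\theta_n(c,0)$, where $c>c_0$, and take $\delta(c)$ from (\ref{delta}). By (\ref{tight}), there is an $R(c)$ such that $\Pi_n(D_{R(c)}\mid\by)\geq1-\alpha/2$, except with probability at most $(1-\alpha)/4$ for large $n$. Let ${\cal K}_c$ be the compact set $D_{R(c)}\cap\{a\leq c\}$. By (\ref{local}), (\ref{delta}) and lemma \ref{lik}(d), the event
$$\Pi_n({\cal K}_c\mid\by)\geq\alpha/2,\quad(I_n)_{11}<\delta(c)/4,$$
has probability at least $(1-\alpha)/4-o(1)$.

Fix $R$. By lemma \ref{lik}(a), for a suitable $C$ and all large $n$, this event contains a sample at which $e^{\ell_n}\leq C$ on ${\cal K}_c$ and $e^{\ell_n}\geq C^{-1}e^{-\delta(c)a^2}$ on $D_R$. Evaluating the posterior at this sample, we get
\begin{equation}
\int_{D_R}e^{-\delta(c)a^2}d\Pi_n\leq C(c,R)\,\Pi_n({\cal K}_c).\label{dom}
\end{equation}
Rescale the priors so that $\Pi_n({\cal K}_{c_0+1})=1$. Then (\ref{dom}) with $c=c_0+1$ shows that they are bounded on compact sets for large $n$. Letting $c$ be arbitrary, we conclude that
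\begin{equation}
\limsup_{n\to\infty}\int_{D_R}e^{-\delta a^2}d\Pi_n<\infty\quad\text{for all }\delta,R>0.\label{dom2}
\end{equation}
Along a subsequence, $\Pi_n$ thus converges vaguely to a nonzero measure $\Pi_\infty$.

Next, we identify the limit of the posterior. Let the true value be $\theta_n(c,\xi)$, where $c>c_0$ and $\Pi_\infty\{a=c\}=0$. This excludes only countably many $c$. By lemma \ref{lik}(a) and (d), the limiting likelihood is proportional to
$$L_a\exp\left\{-\tfrac12(x-\zeta)'\Sigma(x-\zeta)\right\},$$
where $\zeta=\xi+\Sigma^{-1}Z\sim N(\xi,\Sigma^{-1})$ is independent of $X$, and $X$ has the law $P_c$. Let $T_R$ be the integral of this function over $D_R$ with respect to $\Pi_\infty$.

Consider only large $R$ for which the boundary of $D_R$ is a $\Pi_\infty$ null set. By (\ref{dom2}) and $J>0$, the integrals of $e^{\ell_n}$ over the sets $D_R$ and $D_R\cap\{a\leq c\}$ converge jointly in law to the corresponding limiting integrals. For $R<R'$, this gives $\limsup_nE\,\Pi_n(D_R\mid\by)\leq E(T_R/T_{R'})$. Letting $R'$ and then $R$ tend to infinity, we see from (\ref{tight}) that $T_\infty<\infty$ almost surely. Hence, for almost every $\zeta$,
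$$\pi_\zeta(da)=\int_x\exp\left\{-\tfrac12(x-\zeta)'\Sigma(x-\zeta)\right\}\Pi_\infty(da,dx)$$
is a prior in the sense of (\ref{proper}). Let $F_\zeta$ be its posterior distribution function. Using (\ref{tight}) once more to remove the truncation, we have
\begin{equation}
\Pi_n(a\leq c\mid\by)\dlim F_\zeta(c).\label{postlim}
\end{equation}

The limit in (\ref{postlim}) has no atom at $\alpha$. In cases (a) and (b), this follows from (\ref{noties}). In case (c), we argue by contradiction and assume (\ref{local}) at all levels, so that the limit is uniform. For each level satisfying (\ref{local}), we therefore get
$$\int P_c\{F_\zeta(c)<\alpha\}\,N(\xi,\Sigma^{-1})(d\zeta)=\alpha\quad\text{for all }\xi.$$
The normal location family is complete, so $P_c\{F_\zeta(c)<\alpha\}=\alpha$ for almost every $\zeta$. Apply this to a countable dense set of values of $c$, and in case (c) to all rational levels. By right continuity in $c$, almost every $\pi_\zeta$ matches the levels in question on $[c_0,\infty)$.

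Part (a) now follows from theorem \ref{limit}(c), and part (c) from proposition \ref{explosive}. In case (b), $\pi_\zeta$ is the sum of nonnegative multiples of a point mass at zero and of Lebesgue measure on $(0,\infty)$, which contradicts (\ref{growth}).

The argument is unchanged along subsequences. If $\sigma$ is known, we delete its coordinate, and if no nuisance parameter remains, the completeness step is not needed.

\section*{References}

Andrews, D. W. K. (1993) ``Exactly median-unbiased estimation of first order autoregressive/unit root models,'' \emph{Econometrica}, 61, 139-165.
\\[1.4mm]
Berger, J. O., and Yang, R. (1994) ``Noninformative priors and Bayesian testing for the AR(1) model,'' \emph{Econometric Theory}, 10, 461-482.
\\[1.4mm]
Chan, N. H., and Wei, C. Z. (1987) ``Asymptotic inference for nearly nonstationary AR(1) processes,'' \emph{Annals of Statistics}, 15, 1050-1063.
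\\[1.4mm]
Duanmu, H., Roy, D. M., and Smith, A. (2020) ``Existence of matching priors on compact spaces,'' arXiv:2011.03655.
\\[1.4mm]
Fraser, D. A. S. (2011) ``Is Bayes posterior just quick and dirty confidence?'' \emph{Statistical Science}, 26, 299-316.
\\[1.4mm]
Giraitis, L., and Phillips, P. C. B. (2006) ``Uniform limit theory for stationary autoregression,'' \emph{Journal of Time Series Analysis}, 27, 51-60.
\\[1.4mm]
Hansen, B. E. (1999) ``The grid bootstrap and the autoregressive model,'' \emph{Review of Economics and Statistics}, 81, 594-607.
\\[1.4mm]
Karatzas, I., and Shreve, S. E. (1991) \emph{Brownian Motion and Stochastic Calculus, 2nd ed.}, New York: Springer.
\\[1.4mm]
Larsson, R. (2024) ``Confidence distributions for the autoregressive parameter,'' \emph{The American Statistician}, 78, 58-65.
\\[1.4mm]
Larsson, R. (2025) ``Confidence distributions for the parameters in an autoregressive process,'' arXiv:2503.07064.
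\\[1.4mm]
Lindley, D. V. (1958) ``Fiducial distributions and Bayes' theorem,'' \emph{Journal of the Royal Statistical Society, Series B}, 20, 102-107.
\\[1.4mm]
Mikusheva, A. (2007) ``Uniform inference in autoregressive models,'' \emph{Econometrica}, 75, 1411-1452.
\\[1.4mm]
M\"uller, U. K., and Norets, A. (2016) ``Coverage inducing priors in nonstandard inference problems,'' \emph{Journal of the American Statistical Association}, 111, 1233-1241.
\\[1.4mm]
Pawitan, Y., and Lee, Y. (2021) ``Confidence as likelihood,'' \emph{Statistical Science}, 36, 509-517.
\\[1.4mm]
Phillips, P. C. B. (1987) ``Towards a unified asymptotic theory for autoregression,'' \emph{Biometrika}, 74, 535-547.
\\[1.4mm]
Phillips, P. C. B. (1991) ``To criticize the critics: an objective Bayesian analysis of stochastic trends,'' \emph{Journal of Applied Econometrics}, 6, 333-364.
\\[1.4mm]
Rudin, W. (1991) \emph{Functional Analysis, 2nd ed.}, New York: McGraw-Hill.
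\\[1.4mm]
Schweder, T., and Hjort, N. L. (2016) \emph{Confidence, Likelihood, Probability: Statistical Inference with Confidence Distributions}, New York: Cambridge University Press.
\\[1.4mm]
Sims, C. A., and Uhlig, H. (1991) ``Understanding unit rooters: a helicopter tour,'' \emph{Econometrica}, 59, 1591-1599.
\\[1.4mm]
Welch, B. L., and Peers, H. W. (1963) ``On formulae for confidence points based on integrals of weighted likelihoods,'' \emph{Journal of the Royal Statistical Society, Series B}, 25, 318-329.

\end{document}
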